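\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,enumitem,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hB}{\widehat{B}}

\begin{document}

\begin{center}
{\large\bf Predicting the Next Curve in Longitudinal Functional Data:\\ the Minimax Rate up to a Logarithm}\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider $n$ independent subjects, each observed at $m$ visits, with a full curve recorded at every visit. The aim is to predict a new subject's last curve from the earlier ones. The benchmark is the best linear predictor whose kernel has bounded $L^2$ norm and depends arbitrarily on the visit times. We assume that the visit times are noninformative, that the curves are bounded or Gaussian, that their covariance at each time has eigenvalues $O(k^{-a})$ with $a>1$, and that the process is mean-square H\"older of order $\alpha$ in time. We show that the minimax excess risk is $n^{-1/(1+1/a+1/\alpha)}$, up to a factor $\log n$, for every fixed $m\ge2$. The upper bound holds for every distribution of the visit times, and the lower bound whenever they have bounded marginal densities. No separability, eigengap or lower bound on the noise is needed. The upper bound is attained, without knowledge of $a$ or $\alpha$, by a covariance smoother that is iteratively reweighted on one side only. We also show that predicting basis coefficients one at a time can miss almost all of the predictable variation, whichever time-invariant basis is used.
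\end{abstract}

\section{Introduction}

In a longitudinal functional study each subject is seen at a few visits, and a whole curve is recorded each time. A standard example is diffusion tensor imaging of multiple sclerosis patients, where the curve is a profile along a white matter tract \citep{greven,ps}. A main purpose of such studies is to forecast a patient's profile at a later visit. We work with the model of \citet{ps},
\begin{equation}\label{eq:model}
Y_{ij}(s)=X_i(s,T_{ij})+\epsilon_{ij}(s),\qquad i=1,\dots,n,\quad j=1,\dots,m,
\end{equation}
where $X_i$ is a random surface, $T_{ij}$ is the time of the $j$th visit, and $\epsilon_{ij}$ is a visit-specific error curve.

Available methods first reduce the curves to scores. \citet{cm} use a basis that varies with time, while \citet{ps} and \citet{cdm} use the eigenbasis of the marginal covariance. Each score is then predicted from its own past, as in \citet{ymw}. This is optimal among linear predictors when different scores are uncorrelated at all pairs of visits, a condition related to weak and partial separability \citep{lynch,zapata}. For correlated scores, Conjecture 1 in the arXiv version of \citet{ps} asserts that their predictor converges to its population version. We do not decide that conjecture. Instead we show that the conjectured limit can be far from optimal (Proposition \ref{prop:comp}), and we ask the question behind it: \emph{how accurately can the optimal predictor be learned, and by what method?}

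Suppose that the covariance of a curve at any given time has eigenvalues $O(k^{-a})$, that $X$ is mean-square H\"older of order $\alpha$ in time, and that a moment condition holds which covers bounded and Gaussian curves. Measure the excess risk against the best linear predictor with a kernel of bounded $L^2$ norm. Our main result (Theorems \ref{thm:upper} and \ref{thm:lower}) is that the minimax excess risk lies between constant multiples of
\begin{equation}\label{eq:rate}
n^{-\gamma}\quad\text{and}\quad n^{-\gamma}\log n,\qquad\text{where}\quad \gamma=\frac{1}{1+1/a+1/\alpha}.
\end{equation}
The visit times are assumed independent of the surfaces and errors. For the upper bound their joint law is arbitrary, so that a common baseline, ordered visits and skewed follow-up are allowed. For the lower bound they must have bounded marginal densities.

Time contributes $1/\alpha$ to the denominator of $\gamma$. This is twice the contribution of one covariate in nonparametric regression. It does not grow with $m$, although the optimal predictor is a function of all $m$ visit times.

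The difficulty is that the curves of one subject can be nearly collinear. Their joint covariance $\Sigma$ then has small eigenvalues in directions where each single curve has large variance, and these directions move with the visit times. Bounding the excess risk by the ordinary error $\|\hS-\Sigma\|$ of a covariance smoother cannot give a rate faster than $n^{-1/2}$, whereas $\gamma>1/2$ as soon as $1/a+1/\alpha<1$. We construct an estimator whose error is small \emph{relative to $\Sigma$ itself} (Theorem \ref{thm:cov}). The estimator is not symmetric, and the predictor uses it in that form.

The closest results that we know concern two simpler settings. With fixed visit times the problem is a functional linear regression. For scalar responses the optimal rate is then $n^{-a/(a+1)}$ \citep{cdv,cy12}, which is the limit of (\ref{eq:rate}) as $\alpha\to\infty$. With a scalar measurement at each random visit, optimal or nearly optimal rates are known for the covariance and its eigenfunctions \citep{cy10,yy26b} and for a regression slope \citep{yy26a}, and \citet{gdm} study predictive distributions. We know of no earlier minimax rate for predicting curves from visits at continuously distributed random times. That joint prediction of scores can beat separate prediction was observed for functional time series by \citet{aue}.

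Several of our tools are borrowed. Reweighted least squares for covariance models goes back at least to \citet{anderson}, and is used for sparse functional data by \citet{xiao}. Including the test point with response zero is due to \citet{vovk} and \citet{aw}, and our leave-one-out analysis follows \citet{fw}. Reweighting to cap leverage appears in \citet{cohen}, and recursive preconditioning in \citet{kamath}. The mixed smoothness of a covariance function was exploited by \citet{cy10}. The new ingredients are the one-sided weighting, the recursion that controls it, and a dimension-free leverage bound (Lemma \ref{lem:lev}).

Section \ref{sec:model} formulates the problem and Section \ref{sec:est} describes the estimator. The results are stated in Section \ref{sec:theory} and discussed in Section \ref{sec:disc}. The Appendix contains the proofs.

\section{Predicting longitudinal functional data}\label{sec:model}

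Let $H=L^2[0,1]$ and write $X(t)=X(\cdot,t)\in H$. The upper bounds hold in any real separable Hilbert space. We write $(x\otimes y)z=\langle y,z\rangle x$. The operator norm is $\|\cdot\|$, the Hilbert--Schmidt norm is $\|\cdot\|_\HS$, and $\preceq$ is the usual order of self-adjoint operators. The $k$th largest eigenvalue is $\lambda_k(\cdot)$. A scalar added to an operator stands for that multiple of the identity.

Let $m\ge2$ and $n\ge4$. The subjects in (\ref{eq:model}) are independent and identically distributed. For a generic subject, the process $X$, the \emph{schedule} $\bT=(T_1,\dots,T_m)\in[0,1]^m$ and the errors $\epsilon_1,\dots,\epsilon_m$ are independent. The curves $X(t)$ and the errors are square integrable with mean zero. The errors have a common covariance $\Gamma$, which may vanish. Put
\[
c(t,u)=\E\{X(t)\otimes X(u)\},\qquad \Xi(t)=c(t,t)+\Gamma .
\]
The marginal covariance of \citet{ps} is the average of $\Xi(t)$ over visits. Given $\bT=\bt$, the vector $\bY=(Y_1,\dots,Y_m)\in H^m$ has covariance $\Sigma(\bt)$ with blocks
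\begin{equation}\label{eq:blocks}
\Sigma_{jj'}(\bt)=c(t_j,t_{j'})+\Gamma\,1\{j=j'\}.
\end{equation}

For a new subject from the same population we see $\bT$ and $\bY_-=(Y_1,\dots,Y_{m-1})$, and we predict $X(T_m)$. When the times are increasing, this is a forecast. With the training data held fixed, a predictor $g$ has risk
\[
\cR(g)=\E\|X(T_m)-g(\bT,\bY_-)\|^2 .
\]
For $M>0$ let $\cB_M$ be the class of predictors $B(\bT)\bY_-$ with $\|B(\bt)\|_\HS\le M$ for all $\bt$. Explicitly, these are
\[
s\mapsto\sum_{j<m}\int\beta_j(s,s';\bT)Y_j(s')\,ds',\qquad \sum_{j<m}\iint\beta_j^2(s,s';\bt)\,ds\,ds'\le M^2 .
\]
The dependence on $\bt$ need only be measurable. The \emph{excess risk} of $g$ is
\[
\cE_M(g)=\cR(g)-\inf_{B\in\cB_M}\cR(B).
\]
Writing $\bar B=(B,-I):H^m\to H$, we have
\begin{equation}\label{eq:risk}
\cR(B)+\tr\,\Gamma=\E\|\bar B(\bT)\bY\|^2=\E\,\tr\{\bar B(\bT)\Sigma(\bT)\bar B(\bT)^*\}.
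\end{equation}

\section{Estimation of the predictor}\label{sec:est}

Steps 1 and 2 estimate $\Sigma$, Step 3 forms the predictor, and Step 4 selects the tuning parameters. These are numbers $\delta,v>0$, an integer $K\ge1$, and a linear space $\cF$ of bounded measurable functions on $[0,1]^m$. The space $\cF$ contains the constants and has dimension $D<\infty$. A function with values in $H^m$, or in the Hilbert--Schmidt operators on $H^m$, is \emph{of class $\cF$} if it is a linear combination of members of $\cF$ with such coefficients. An operator is \emph{spiked} if it equals $\omega+\Lambda$, where $\omega\ge0$ is a scalar and $\Lambda\succeq0$ has rank at most $K$.

\subsection{Step 1: Weighted covariance smoothing}

The input is a batch $(\bT_i,\bY_i)$, $i=1,\dots,N$, and a spiked \emph{working covariance} $A(\cdot)$. To estimate $\Sigma$ at a schedule $\bt$, set $\bT_0=\bt$. For positive numbers $d_0,\dots,d_N$ define the weights and leverages
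\begin{equation}\label{eq:lev}
\Omega_i=A(\bT_i)+d_i,\qquad
h_i=\sup_f\frac{\|\Omega_i^{-1/2}f(\bT_i)\|^2}{\sum_{k=0}^N\|\Omega_k^{-1/2}f(\bT_k)\|^2}.
\end{equation}
The supremum is over $H^m$-valued $f$ of class $\cF$ with a nonzero denominator. Start with all $d_i=\delta$. Double simultaneously every $d_i$ for which $d_i<8vh_i$, recompute the leverages, and repeat until there is no such $i$. The procedure stops because $h_i\le1$.

With the final weights, minimize
\begin{equation}\label{eq:ls}
\|\Omega_0^{-1/2}F(\bT_0)\|_\HS^2+\sum_{i=1}^N\|\Omega_i^{-1/2}\{\bY_i\otimes\bY_i-F(\bT_i)\}\|_\HS^2
\end{equation}
over operator-valued $F$ of class $\cF$. The weights act on the left only, and $F$ need not be symmetric. The output is the fitted value $\hS(\bt)=F(\bT_0)$, which is unique, together with $\Omega(\bt)=\Omega_0$ and $d(\bt)=d_0$.

\subsection{Step 2: Updating the working covariance}

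Let $J=\lceil\log_2n\rceil$. From the first $\lceil n/2\rceil$ subjects form disjoint batches of sizes
\[
N_r=\lfloor n/\{4(J+1-r)^2\}\rfloor,\qquad r=1,\dots,J .
\]
These sum to less than $n/2$, and empty batches are allowed. Start from $A^{(1)}(\bt)=vI$. In round $r$, apply Step 1 to batch $r$ and $A^{(r)}$, and call the output $\hS^{(r)},\Omega^{(r)},d^{(r)}$. Then put, at each $\bt$,
\begin{equation}\label{eq:update}
G=\tfrac12\{\hS^{(r)}+(\hS^{(r)})^*\}+\tfrac18\Omega^{(r)},\qquad A^{(r+1)}=\omega+(G-\omega)_+ .
\end{equation}
Here $\omega\ge0$ is the smallest number for which the positive part $(G-\omega)_+$ has rank at most $K$. The final estimator is $\hS=\hS^{(J)}$.

\subsection{Step 3: Curve prediction}

Fix $\bt$. In the decomposition $H^m=H^{m-1}\oplus H$, let $\hS_{--}$ and $\hS_{-m}$ be the upper left and upper right blocks of $\hS(\bt)$. Let $\nu\ge0$ be the smallest number such that $\langle x,\hS_{--}x\rangle\ge-\nu\|x\|^2$ for all $x$. For $\mu\ge\nu+\delta$ define $B_\mu$ by
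\begin{equation}\label{eq:ridge}
B_\mu^*=(\hS_{--}+\mu)^{-1}\hS_{-m}.
\end{equation}
The norm $\|B_\mu\|_\HS$ is continuous in $\mu$ and tends to zero. We set $\hB(\bt)=B_\mu$ for the smallest $\mu\ge\nu+\delta$ with $\|B_\mu\|_\HS\le M$. Thus $\hB\in\cB_M$.

\subsection{Step 4: Choice of tuning parameters}

Let $\cF_L$ be the span of the monomials $t_j^kt_{j'}^l$ with $1\le j,j'\le m$ and $(k+1)(l+1)\le L$. Its dimension is at most $m^2L(1+\log L)$. Run Steps 1--3 with $\cF=\cF_L$, letting each of $1/\delta$, $v$, $K$ and $L$ range over the powers of two in $[1,n]$. Among the resulting predictors, let $\widetilde B$ minimize $\sum_i\|Y_{im}-\hB(\bT_i)\bY_{i-}\|^2$ over the last $\lfloor n/2\rfloor$ subjects. This predictor depends only on the data and on $M$.

\subsection{Implementation}

Every estimate and weight in Steps 1 and 2 is a multiple of the identity plus an operator on the span of $\bY_1,\dots,\bY_n$. Hence only inner products between observed curves are needed. Fitting, and evaluating the predictor at a schedule, take polynomially many linear solves, eigendecompositions and scalar root searches. The matrices involved have size polynomial in $n$ and $m$.

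\section{Theoretical properties}\label{sec:theory}

Section \ref{sec:cov} gives a finite-sample bound for fixed tuning parameters. Section \ref{sec:rate} gives the minimax rate, and Section \ref{sec:comp} compares joint and componentwise prediction. We use one moment condition throughout, with a constant $\kappa\ge1$.

\begin{enumerate}[label=(A\arabic*.)]
\item\label{a:mom} For all $\bt$, $\ \E(\|\bY\|^2\,\bY\otimes\bY\mid\bT=\bt)\preceq\kappa m\,\Sigma(\bt)$.
\end{enumerate}

Condition \ref{a:mom} holds for any law of the curves with $\|Y_j\|^2\le\kappa$. It holds for Gaussian curves if $3\,\tr\,\Xi(t)\le\kappa$ for all $t$, because its left side is then $(\tr\,\Sigma)\Sigma+2\Sigma^2$. Taking traces in \ref{a:mom} and using Jensen's inequality gives
\begin{equation}\label{eq:trace}
\tr\,\Sigma(\bt)\le\kappa m .
\end{equation}

\subsection{Covariance estimation with relative error}\label{sec:cov}

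Let $\eta^2=\inf_F\E\|\Sigma(\bT)-F(\bT)\|_\HS^2$, where $F$ ranges over the functions of class $\cF$.

\begin{thm}\label{thm:cov}
Assume \ref{a:mom}. Suppose that $v\ge\kappa m$ and that
\begin{equation}\label{eq:effdim}
\sum_k\min\{1,\lambda_k(\Sigma(\bt))/\delta\}\le K\qquad\text{for all }\bt .
\end{equation}
Then there is a function $e(\bt)\ge\delta$, depending on the training data, such that
\begin{equation}\label{eq:rel}
\big\|\{\Sigma(\bt)+e(\bt)\}^{-1/2}\{\hS(\bt)-\Sigma(\bt)\}\big\|_\HS^2\le e(\bt)\qquad\text{for all }\bt
\end{equation}
and, for a new schedule $\bT$ and an absolute constant $C_0$,
\[
\E\,e(\bT)\le C_0\Big(\delta+\frac{\eta^2}{\delta}+\frac{vDK}{n}\Big).
\]
\end{thm}

The variance term $vDK/n$ contains no factor $1/\delta$. This is the gain from the weighting, and it passes directly to prediction.

\begin{cor}\label{cor:oracle}
Under the assumptions of Theorem \ref{thm:cov}, for every $M>0$ the predictor of Step 3 satisfies
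\[
\E\,\cE_M(\hB)\le C_0(1+6M^2)\Big(\delta+\frac{\eta^2}{\delta}+\frac{vDK}{n}\Big).
\]
\end{cor}

\subsection{Minimax rate of prediction}\label{sec:rate}

We now quantify smoothness in the two arguments. Let $a>1$ and $\alpha>0$.

\begin{enumerate}[resume,label=(A\arabic*.)]
\item\label{a:eig} For all $t$ and $k$, $\ \lambda_k(\Xi(t))\le\kappa k^{-a}$.
\item\label{a:smooth} In the norm $(\E\|\cdot\|^2)^{1/2}$, the map $t\mapsto X(t)$ has derivatives of orders $0,\dots,\ell=\lceil\alpha\rceil-1$, all bounded by $\kappa$. The last of them is H\"older with exponent $\alpha-\ell$ and constant $\kappa$.
\end{enumerate}

Condition \ref{a:eig} is only an upper bound. Eigenvalues may be tied or may cross, and eigenfunctions may change with time. If the observed curves are mean-square H\"older of order $\beta$ in $s$, uniformly in $t$, then \ref{a:eig} holds with $a=2\beta+1$ and some $\kappa$. Indeed, approximation by polynomials of degree less than $k$ gives $k\lambda_{2k}\le\sum_{l>k}\lambda_l=O(k^{-2\beta})$. So boundedness and smoothness alone imply all three conditions.

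\begin{thm}\label{thm:upper}
Assume \ref{a:mom}--\ref{a:smooth}, and let $\gamma$ be as in (\ref{eq:rate}). For every law of the schedule, every $m\ge2$ and every $M>0$, the predictor of Step 4 satisfies
\[
\E\,\cE_M(\widetilde B)\le C(1+M^2)\,m^4\,n^{-\gamma}\log n ,
\]
where $C$ depends only on $a$, $\alpha$ and $\kappa$.
\end{thm}

\begin{thm}\label{thm:lower}
Fix $m\ge2$, $M\ge1$, $\kappa\ge9$, and any law of the schedule under which each $T_j$ has a bounded density. There is $c_0>0$ such that, for all large $n$,
\[
\inf_{\widehat g}\ \sup\ \E\,\cE_M(\widehat g)\ge c_0\,n^{-\gamma}.
\]
The infimum is over all predictors, linear or not, built from $n$ subjects. The supremum is over Gaussian models that satisfy \ref{a:mom}--\ref{a:smooth} and in which $\E\{X(T_m)\mid\bT,\bY_-\}$ belongs to $\cB_1$.
\end{thm}

For the random intercept and slope model of \citet{greven} the logarithm disappears.

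\begin{cor}\label{cor:slope}
Fix $m\ge2$, $M\ge1$, $\kappa\ge9$ and any law of the schedule. Over the models with $X(t)=X_0+tX_1$ that satisfy \ref{a:mom} and \ref{a:eig}, the minimax excess risk is of exact order $n^{-a/(a+1)}$, and $\widetilde B$ attains it.
\end{cor}

\subsection{Comparison with componentwise prediction}\label{sec:comp}

Let $\cR^*=\inf_M\inf_{B\in\cB_M}\cR(B)$ be the best linear risk without a norm constraint.

\begin{cor}\label{cor:cons}
Suppose that a fixed model satisfies \ref{a:mom}--\ref{a:smooth} for some $a,\alpha,\kappa$. If $M=\log n$, then $\E\,\cR(\widetilde B)\to\cR^*$. In a Gaussian model, $\cR^*$ is the smallest risk of any predictor.
\end{cor}

Call a predictor \emph{componentwise} if, for some orthonormal basis $\{\phi_k\}$ of $H$, its $k$th coefficient depends only on $\bT$ and on the scores $\langle Y_j,\phi_k\rangle$, $j<m$. The predictor of \citet{ps} and its conjectured limit are of this form.

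\begin{prop}\label{prop:comp}
Fix $m\ge2$, $\varepsilon>0$ and a law of the schedule with almost surely distinct times. There is a finite-dimensional Gaussian model without noise, analytic in $t$ and with $\E\|X(t)\|^2=1$, in which $\cR^*=0$ and every componentwise predictor has risk at least $1-\varepsilon$.
\end{prop}

Such a model satisfies \ref{a:mom}--\ref{a:smooth} for large $\kappa$. By Corollary \ref{cor:cons}, the risk of $\widetilde B$ with $M=\log n$ tends to zero in it.

\subsection{Extensions}

(i) The proofs of the upper bounds use only second moments and never the zero mean of $X$. They remain valid for a nonzero mean, with $c$ and $\Sigma$ read as uncentered moments. To allow an intercept, replace $H$ by $\mathbb R\oplus H$ and $X$ by $(1,X)$. For bounded curves this changes only the constant $\kappa$.

(ii) Theorem \ref{thm:cov} and Corollary \ref{cor:oracle} cover curves recorded on a common grid with white noise. In that case $H$ is Euclidean, the white noise is part of $\Gamma$, and it enters the bound through \ref{a:mom} and (\ref{eq:effdim}). We do not claim that the resulting dependence on the grid size is optimal.

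\section{Discussion}\label{sec:disc}

Under \ref{a:mom}--\ref{a:smooth}, the best predictor in $\cB_M$ can be learned at a rate whose exponent depends only on $a$ and $\alpha$. Cross-correlated scores, tied eigenvalues, vanishing noise and irregular schedules do not slow this rate.

The results have limits. The training subjects must have $m$ visits, with the same schedule law as the new subject. We have not closed the logarithmic gap between Theorems \ref{thm:upper} and \ref{thm:lower}, and we do not claim optimal dependence on $m$ or $M$. Predictors that are bounded but not Hilbert--Schmidt, such as the average of the past curves, lie outside $\cB_M$; the minimax rate against that larger class is left open. We have not studied the estimator numerically.

\section*{Appendix}

\subsection*{Proof for Theorem \ref{thm:cov}}

We first prove three lemmas about Step 1, and then solve a recursion over the rounds. In the lemmas the schedules $\bT_0,\dots,\bT_N$ are fixed. Let $P$ be the orthogonal projection of $(H^m)^{N+1}$ onto
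\[
\cU=\big\{(\Omega_i^{-1/2}f(\bT_i))_{i=0}^N:\ f\text{ is }H^m\text{-valued of class }\cF\big\},
\]
and let $P_{ik}$ be its blocks. By (\ref{eq:lev}), $h_i=\sup_{z\in\cU\setminus\{0\}}\|z_i\|^2/\|z\|^2=\|P_{ii}\|$. Although $P$ may have infinite rank, the first lemma shows that it behaves like a projection of rank about $DK$.

\begin{lem}\label{lem:lev}
Let $\Omega_i=\omega_i+\Lambda_i$ be spiked, with $\omega_i>0$. If $0\preceq Q_i\preceq I$ and $\tr\,Q_i\le K$ for all $i$, then $\sum_i\tr(P_{ii}Q_i)\le4DK$. In particular $\sum_ih_i\le4DK$.
\end{lem}

\noindent\emph{Proof.} Let $W=\{(\omega_i^{-1/2}f(\bT_i))_i:f\in\cF\}\subset\mathbb R^{N+1}$, and let $p$ be the orthogonal projection onto $W$. Then $\sum_ip_{ii}\le D$. The projection $P^0$ onto $W\otimes H^m$ has blocks $p_{ik}I$. Let $\Psi$ be block diagonal with blocks $\Psi_i=(\omega_i\Omega_i^{-1})^{1/2}$. It is boundedly invertible and $\cU=\Psi(W\otimes H^m)$, so $\cU$ is closed. Each $I-\Psi_i$ lies between $0$ and $I$ and has rank at most $K$. Since $(I-P)\Psi P^0=0$,
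\[
\|(I-P)P^0\|_\HS^2\le\|(I-\Psi)P^0\|_\HS^2=\sum_ip_{ii}\,\tr\{(I-\Psi_i)^2\}\le DK .
\]

Let $V\subset H^m$ be the finite-dimensional span of the ranges of the $\Lambda_i$. Then $\cU$ is the orthogonal sum of $\Psi(W\otimes V)\subset V^{N+1}$ and $W\otimes V^\perp$. Hence $P=P^0$ on $(V^\perp)^{N+1}$, while on $V^{N+1}$ they are projections of the same finite rank $q$. Computing the trace on $V^{N+1}$,
\[
\|(I-P^0)P\|_\HS^2=q-\tr(PP^0)=\|(I-P)P^0\|_\HS^2\le DK .
\]
Let $Q$ be block diagonal with blocks $Q_i$. Then $\|Q^{1/2}P^0\|_\HS^2=\sum_ip_{ii}\tr\,Q_i\le DK$, and
\[
\Big\{\sum_i\tr(P_{ii}Q_i)\Big\}^{1/2}=\|Q^{1/2}P\|_\HS\le\|Q^{1/2}P^0\|_\HS+\|(I-P^0)P\|_\HS\le2\sqrt{DK}.
\]
For the last claim, take the supremum over rank-one projections $Q_i$. \hfill$\square$

\begin{lem}\label{lem:double}
When the doubling stops, $h_i\le d_i/(8v)$ for all $i$, and $\sum_id_i\le(N+1)\delta+128vDK$.
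\end{lem}

\noindent\emph{Proof.} The first claim is the stopping rule. One doubling step cannot increase the denominator in (\ref{eq:lev}). It leaves the numerator unchanged if $d_i$ is not doubled, and at worst halves it otherwise. So $h_i$ does not decrease in the first case. In the second case the new values satisfy $d_i'=2d_i<16vh_i\le32vh_i'$. By induction, at all times either $d_i=\delta$ or $d_i\le32vh_i$. Now sum over $i$ and apply Lemma \ref{lem:lev}. \hfill$\square$

\begin{lem}\label{lem:loo}
Let $Z_0,\dots,Z_N$ be independent, square integrable random Hilbert--Schmidt operators on $H^m$, with means $z_i$. Let $z$ be the column of the $z_i$. Then
\[
\sum_i\E\Big\|\sum_{k\ne i}P_{ik}Z_k-z_i\Big\|_\HS^2\le2\|(I-P)z\|_\HS^2+2\sum_i\tr\{P_{ii}\,\E(Z_iZ_i^*)\}.
\]
\end{lem}

\noindent\emph{Proof.} The $i$th error has mean $-\{(I-P)z\}_i-P_{ii}z_i$. Since $P_{ii}^2\preceq P_{ii}$, the squared norms of these means sum to at most $2\|(I-P)z\|_\HS^2+2\sum_i\tr(P_{ii}z_iz_i^*)$. By independence and the identity $\sum_iP_{ki}P_{ik}=P_{kk}$, the variances sum to at most $\sum_k\tr[P_{kk}\{\E(Z_kZ_k^*)-z_kz_k^*\}]$. Each term of this last sum is nonnegative, so adding the two bounds gives the claim. \hfill$\square$

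\medskip\noindent\emph{Effect of one update.} Fix $\bt$ and suppress it. Define
\[
\Delta_r=(\Omega^{(r)})^{-1/2}(\hS^{(r)}-\Sigma),\qquad u_r=\|\Delta_r\|_\HS^2,\qquad U_r=2\Delta_r^*\Delta_r ,
\]
with $u_0=0$ and $U_0=0$. Thus $\tr\,U_r=2u_r$. Define also
\[
w_1=v+d^{(1)},\qquad w_{r+1}=\tfrac12w_r+6u_r+2\delta+d^{(r+1)} .
\]
We claim that for $r=1,\dots,J$,
\begin{equation}\label{eq:sandwich}
\Sigma\preceq A^{(r)}+U_{r-1},\qquad \Omega^{(r)}\preceq2\Sigma+w_r .
\end{equation}
For $r=1$ this follows from (\ref{eq:trace}) and $v\ge\kappa m$. Suppose that it holds for $r$. For every $x$,
\[
|\langle x,(\hS^{(r)}-\Sigma)x\rangle|=|\langle(\Omega^{(r)})^{1/2}x,\Delta_rx\rangle|\le\tfrac18\langle x,\Omega^{(r)}x\rangle+\langle x,U_rx\rangle .
\]
So the operator $G$ in (\ref{eq:update}) satisfies
\[
-2u_r\preceq\Sigma-U_r\preceq G\preceq\Sigma+\tfrac14\Omega^{(r)}+U_r\preceq2\Sigma+\tfrac14w_r+2u_r .
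\]
As $A^{(r+1)}\succeq G$, the first half of (\ref{eq:sandwich}) follows for $r+1$. By (\ref{eq:effdim}), $\Sigma$ has at most $K$ eigenvalues above $\delta$. The min-max principle therefore gives $\omega\le2\delta+w_r/4+2u_r$ in (\ref{eq:update}). For real $y\ge-2u_r$ we have $\max(y,\omega)\le y+\omega+2u_r$. Hence
\[
A^{(r+1)}\preceq G+\omega+2u_r\preceq2\Sigma+\tfrac12w_r+6u_r+2\delta .
\]
Adding $d^{(r+1)}$ gives the second half of (\ref{eq:sandwich}).

\medskip\noindent\emph{Error of one round.} Condition on batches $1,\dots,r-1$. Then $A^{(r)}(\cdot)$ and $u_{r-1}(\cdot)$ are fixed functions. Add a new subject $(\bT_0,\bY_0)$ to the $N=N_r$ subjects of batch $r$. The doubling procedure treats the $N+1$ schedules symmetrically and ignores their curves. So the same weights $\Omega_i$ and projection $P$ arise whichever of these subjects is the target.

Condition also on the $N+1$ schedules, and put
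\[
Z_i=\Omega_i^{-1/2}\,\bY_i\otimes\bY_i,\qquad z_i=\Omega_i^{-1/2}\Sigma(\bT_i).
\]
The least squares problem (\ref{eq:ls}) gives $\Delta_r(\bT_0)=\sum_{k\ne0}P_{0k}Z_k-z_0$. We bound the two terms in Lemma \ref{lem:loo}.

For any $F$ of class $\cF$, the column of the $\Omega_i^{-1/2}F(\bT_i)$ is annihilated by $I-P$. Since $\Omega_i\succeq\delta$,
\[
\|(I-P)z\|_\HS^2\le\delta^{-1}\sum_i\|\Sigma(\bT_i)-F(\bT_i)\|_\HS^2 .
\]

By \ref{a:mom}, $\E(Z_iZ_i^*)\preceq vS_i$, where $S_i=\Omega_i^{-1/2}\Sigma(\bT_i)\Omega_i^{-1/2}$. Write $S_i=Q_i+(S_i-I)_+$, so that $0\preceq Q_i\preceq I$. We have $\lambda_k(S_i)\le\lambda_k(\Sigma(\bT_i))/\delta$, and so $\tr\,Q_i\le K$ by (\ref{eq:effdim}). By (\ref{eq:sandwich}),
\[
S_i-I\preceq\Omega_i^{-1/2}U_{r-1}(\bT_i)\Omega_i^{-1/2}.
\]
Taking the trace over the range of $(S_i-I)_+$ gives $\tr(S_i-I)_+\le2u_{r-1}(\bT_i)/d_i$. Lemmas \ref{lem:lev} and \ref{lem:double} now yield
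\[
\sum_i\tr(P_{ii}S_i)\le4DK+\sum_i\frac{2h_i\,u_{r-1}(\bT_i)}{d_i}\le4DK+\frac1{4v}\sum_iu_{r-1}(\bT_i).
\]

Insert both bounds in Lemma \ref{lem:loo} and remove the conditioning. By exchangeability, the $N+1$ errors have the same expectation, and so do the $d_i$. Taking the infimum over $F$, we obtain for a new schedule $\bT$
\begin{equation}\label{eq:rec}
\E u_r(\bT)\le\tfrac12\E u_{r-1}(\bT)+\frac{2\eta^2}{\delta}+\frac{8vDK}{N_r+1},\qquad
\E d^{(r)}(\bT)\le\delta+\frac{128vDK}{N_r+1}.
\end{equation}

\medskip\noindent\emph{Solving the recursion.} Let $\tau=\delta+\eta^2/\delta+vDK/n$ and $k_r=J+1-r$. Then $N_r+1\ge n/(4k_r^2)$. So (\ref{eq:rec}) gives $\E u_r\le\E u_{r-1}/2+32\tau k_r^2$ and $\E d^{(r)}\le512\tau k_r^2$. Since $k_{r-i}\le(1+i)k_r$ and $\sum_{i\ge0}2^{-i}(1+i)^2=12$, it follows that $\E u_r\le384\tau k_r^2$. The recursion for $w_r$ then gives, with an absolute constant $C$,
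\[
\E w_J\le2^{1-J}v+C\tau\sum_{i\ge0}2^{-i}(2+i)^2 .
\]
Here $2^{1-J}v\le2v/n\le2\tau$. Put $e=w_J+2u_J$. Then $e\ge\delta$ and $\E e(\bT)\le C_0\tau$. By (\ref{eq:sandwich}), $\Omega^{(J)}\preceq2(\Sigma+e)$, so that $(\Sigma+e)^{-1}\preceq2(\Omega^{(J)})^{-1}$. The left side of (\ref{eq:rel}) is therefore at most $2u_J\le e$. \hfill$\square$

\subsection*{Proof for Corollary \ref{cor:oracle}}

Fix $\bt$. By (\ref{eq:rel}),
\[
|\langle x,(\hS-\Sigma)x\rangle|\le\tfrac12\langle x,(\Sigma+e)x\rangle+\tfrac12e\|x\|^2 .
\]
Hence $\langle x,\hS x\rangle\ge-e\|x\|^2$, and so $\nu+\delta\le2e$.

Let $\|B\|_\HS\le M$. Put $\Theta=(\hB,-I)$ and $\Delta=\Theta-\bar B=(\hB-B,0)$. By (\ref{eq:ridge}),
\[
\tr(\Delta\hS\Theta^*)=\mu\{\langle B,\hB\rangle_\HS-\|\hB\|_\HS^2\}.
\]
If $\mu>\nu+\delta$, then $\|\hB\|_\HS=M$ and the right side is at most zero. Otherwise $\mu\le2e$, and the right side is at most $\mu M^2/4\le eM^2/2$.

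Next, $\|\Theta\|^2\le1+M^2$ and $\|\Delta\|_\HS\le2M$. By (\ref{eq:rel}) and the Cauchy--Schwarz inequality,
\begin{align*}
2\,\tr\{\Delta(\Sigma-\hS)\Theta^*\}&\le2\|\Delta(\Sigma+e)^{1/2}\|_\HS\sqrt{e(1+M^2)}\\
&\le\tr(\Delta\Sigma\Delta^*)+4eM^2+e(1+M^2).
\end{align*}
Combining the two bounds,
\[
\tr(\Theta\Sigma\Theta^*)-\tr(\bar B\Sigma\bar B^*)=2\,\tr(\Delta\Sigma\Theta^*)-\tr(\Delta\Sigma\Delta^*)\le e(1+6M^2).
\]
Integrate over $\bT$, and use (\ref{eq:risk}) and Theorem \ref{thm:cov}. \hfill$\square$

\subsection*{Proof for Theorem \ref{thm:upper}}

In this proof, constants depend only on $a$, $\alpha$ and $\kappa$.

\medskip\noindent\emph{Effective dimension.} Let $\Pi$ be the block diagonal projection whose $j$th block projects onto the eigenvectors of $\Xi(t_j)$ with eigenvalue above $\delta$. By Ky Fan's principle, the left side of (\ref{eq:effdim}) is at most
\begin{equation}\label{eq:K}
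\mathrm{rank}\,\Pi+\delta^{-1}\tr\{(I-\Pi)\Sigma(\bt)\}=\sum_{j=1}^m\sum_k\min\{1,\lambda_k(\Xi(t_j))/\delta\}\le C_1m\delta^{-1/a}.
\end{equation}
The last step uses \ref{a:eig}, and we may take $C_1\ge1$.

\medskip\noindent\emph{Approximation error.} We use the linear form of Jackson's theorem \citep{dl}. There are linear integral operators $\mathcal J_k$ from $C[0,1]$ to the polynomials of degree less than $k$ such that $\|f-\mathcal J_kf\|_\infty\le Ck^{-\alpha}$ for $f$ in the unit H\"older ball of order $\alpha$. (The de la Vall\'ee Poussin means of the Chebyshev expansion will do.) Taking inner products with unit vectors extends this to functions with values in a Hilbert space.

Put $X_{[0]}=\mathcal J_1X$ and $X_{[l]}=\mathcal J_{2^l}X-\mathcal J_{2^{l-1}}X$ for $l\ge1$. Then $X=\sum_lX_{[l]}$ in mean square, and $X_{[l]}$ is a polynomial in $t$ of degree less than $2^l$. By \ref{a:smooth}, $\E\|X_{[l]}(t)\|^2\le C4^{-l\alpha}$. For $L$ a power of two let
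\[
c_L(t,u)=\sum_{l+l'\le\log_2L}\E\{X_{[l]}(t)\otimes X_{[l']}(u)\}.
\]
Then, for all $t$ and $u$,
\[
\|c(t,u)-c_L(t,u)\|_\HS\le C\sum_{l+l'>\log_2L}2^{-(l+l')\alpha}\le C(1+\log L)L^{-\alpha}.
\]
Replacing $c$ by $c_L$ in (\ref{eq:blocks}) gives a function of class $\cF_L$. Hence, for every law of the schedule,
\begin{equation}\label{eq:eta}
\eta\le Cm(1+\log L)L^{-\alpha}.
\end{equation}

\medskip\noindent\emph{A good candidate.} Put $\rho=n^{-\gamma}\log n$. By (\ref{eq:risk}) and (\ref{eq:trace}), every $B\in\cB_M$ has $\cE_M(B)\le(1+M^2)\kappa m$. So we may assume that $m^3\rho\le c_1$ for a small constant $c_1$. Take the smallest powers of two with
\[
\delta\ge\rho,\qquad L\ge n^{\gamma/\alpha},\qquad K\ge C_1mn^{\gamma/a},\qquad v\ge\kappa m .
\]
We have $m\le c_1n^\gamma$ and $\gamma+\gamma/a+\gamma/\alpha=1$. These values therefore lie in the grid of Step 4 when $c_1$ is small. Condition (\ref{eq:effdim}) holds by (\ref{eq:K}). By (\ref{eq:eta}) and the bound on $\dim\cF_L$,
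\[
\frac{\eta^2}{\delta}\le Cm^2\rho,\qquad \frac{vDK}{n}\le Cm^4n^{\gamma/a+\gamma/\alpha-1}\log n=Cm^4\rho .
\]
By Corollary \ref{cor:oracle}, this candidate has expected excess risk at most $C(1+M^2)m^4\rho$.

\medskip\noindent\emph{Validation.} The class $\cB_M$ is a closed, bounded, convex subset of the Hilbert space of square integrable Hilbert--Schmidt-valued functions of $\bT$. The risk is continuous and convex on it, so it has a minimizer $B_\circ$. The first-order condition gives $\cE_M(B)\ge\E\|(B-B_\circ)\bY_-\|^2$ for $B\in\cB_M$. The loss difference
\[
\|\bar B\bY\|^2-\|\bar B_\circ\bY\|^2=\langle(B-B_\circ)\bY_-,(\bar B+\bar B_\circ)\bY\rangle
\]
has mean $\cE_M(B)$. By \ref{a:mom}, its second moment is at most $4(1+M^2)\kappa m\,\cE_M(B)$.

Condition on the first half of the sample. Let $x_k$ be the excess risk of the $k$th candidate, and $\widehat x_k$ its average loss difference on the validation subjects. If $x_k>0$, then $x_k-2\widehat x_k\le(x_k-\widehat x_k)^2/x_k$. The right side has mean at most $12(1+M^2)\kappa m/n$, because there are at least $n/3$ validation subjects. If $x_k=0$, then $\widehat x_k=0$ almost surely. Since $\widetilde B$ minimizes $\widehat x_k$ over at most $(1+\log_2n)^4$ candidates,
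\begin{equation}\label{eq:val}
\E\,\cE_M(\widetilde B)\le2\min_k\E x_k+12(1+M^2)\kappa m\,(1+\log_2n)^4/n .
\end{equation}
As $\gamma<1$, the last term is at most $C(1+M^2)m\rho$. \hfill$\square$

\subsection*{Proof for Theorem \ref{thm:lower}}

We use Assouad's hypercube method \citep{tsybakov}. In the construction, many directions of small variance each carry weak, time-varying information about one leading score.

\medskip\noindent\emph{Construction.} Let $\bar g$ bound the densities of the $T_j$. Put
\[
\delta=n^{-\gamma},\qquad K=\lfloor\delta^{-1/a}\rfloor-1,\qquad L=\lfloor\delta^{-1/\alpha}\rfloor .
\]
For large $n$ we have $KL\ge n\delta/2$. Take a smooth function $\psi$ with values in $[0,1]$ and support in $(0,1)$, equal to one on a set of measure at least $1-1/(2\bar g)$. Let $\psi_l(t)=\psi(Lt-l+1)$ for $l=1,\dots,L$. These functions have disjoint supports, and
\begin{equation}\label{eq:bump}
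\E\psi_l(T_j)^2\le\bar g/L,\qquad \sum_l\E\psi_l(T_1)^2\ge1/2 .
\end{equation}
Let $\phi_0,\dots,\phi_K$ be orthonormal in $H$, and let $b\in(0,1]$ be a small constant. For $\sigma\in\{-1,1\}^{K\times L}$ define
\[
\theta_\sigma(t)=\frac{b\delta}{\sqrt K}\sum_{k=1}^K\sum_{l=1}^L\sigma_{kl}\psi_l(t)\phi_k,\qquad X(t)=\zeta\{\phi_0+\theta_\sigma(t)\},\qquad\zeta\sim N(0,1).
\]
The errors are Gaussian with $\Gamma=\phi_0\otimes\phi_0+\delta\sum_{k=1}^K\phi_k\otimes\phi_k$.

The norm $\|\theta_\sigma(t)\|$ is at most $\delta$ and does not depend on $\sigma$. For large $n$, $\tr\,\Xi(t)\le2+\delta^2+K\delta\le3$, which gives \ref{a:mom}. Also $\Xi(t)\preceq3\Gamma$ and $\delta\le(K+1)^{-a}$, which give \ref{a:eig}. The $r$th derivative of $\theta_\sigma$ has norm at most $C_rb\delta L^r$. So its H\"older norm of order $\alpha$ is at most $Cb\delta L^\alpha\le Cb$, and \ref{a:smooth} holds for small $b$.

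\medskip\noindent\emph{The optimal predictor.} Work on the span of $\phi_0,\dots,\phi_K$. Given $\bT$, the vector $y=(\Gamma^{-1/2}Y_j)_{j<m}$ equals $\zeta f$ plus standard Gaussian noise, where $f=(\Gamma^{-1/2}\{\phi_0+\theta_\sigma(T_j)\})_{j<m}$. The number $q=1+\|f\|^2$ lies in $[m,2m]$ and does not depend on $\sigma$. The conditional mean of $\zeta$ is
\[
\widehat\zeta_\sigma=q^{-1}\sum_{j<m}\langle\phi_0+\theta_\sigma(T_j)/\delta,Y_j\rangle=g_0+\sum_{k,l}\sigma_{kl}g_{kl},
\]
where $g_0$ does not depend on $\sigma$ and
\[
g_{kl}=\frac{b}{q\sqrt K}\sum_{j<m}\psi_l(T_j)\langle\phi_k,Y_j\rangle .
\]
The conditional mean of $X(T_m)$ is $\widehat\zeta_\sigma\{\phi_0+\theta_\sigma(T_m)\}$. This linear predictor has squared Hilbert--Schmidt norm at most $4(m-1)/m^2\le1$, so it belongs to $\cB_1$. Consequently $\cE_M(\widehat g)$ is the mean squared distance of $\widehat g$ from it.

\medskip\noindent\emph{Reduction to testing.} Let $\|\cdot\|_0$ be the $L^2$ norm under the law of $(\bT,\bY_-)$ with $X=0$. Relative to that law, the true law has density $q^{-1/2}\exp\{\langle f,y\rangle^2/(2q)\}\ge(2m)^{-1/2}$. Keeping only the coefficient of $\phi_0$,
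\[
\cE_M(\widehat g)\ge(2m)^{-1/2}\|\langle\widehat g,\phi_0\rangle-\widehat\zeta_\sigma\|_0^2 .
\]
We may assume that this norm is finite. The $g_{kl}$ are orthogonal for $\|\cdot\|_0$, because the noise coordinates are independent and the $\psi_l$ have disjoint supports. By (\ref{eq:bump}), $\sum_{k,l}\|g_{kl}\|_0^2\ge b^2\delta/(8m^2)$. Let $\widehat\sigma_{kl}\in\{-1,1\}$ be the sign of the inner product of $\langle\widehat g,\phi_0\rangle-g_0$ with $g_{kl}$. By Bessel's inequality,
\[
\cE_M(\widehat g)\ge(2m)^{-1/2}\sum_{k,l}\|g_{kl}\|_0^2\,1\{\widehat\sigma_{kl}\ne\sigma_{kl}\}.
\]

Suppose that $\sigma$ and $\sigma'$ differ in one entry. Revealing the variables $\zeta_i$ can only increase the Kullback--Leibler divergence between the laws of the training data. By (\ref{eq:bump}), this divergence is therefore at most
\[
\frac n{2\delta}\sum_{j=1}^m\E\|\theta_\sigma(T_j)-\theta_{\sigma'}(T_j)\|^2\le\frac{2b^2m\bar g\,n\delta}{KL}\le4b^2m\bar g .
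\]
For small $b$ this is at most $1/2$. By Pinsker's inequality, so is the total variation distance. For $\sigma$ uniform on the cube, each $\widehat\sigma_{kl}$ is then wrong with probability at least $1/4$. The average expected excess risk is at least $(2m)^{-1/2}b^2\delta/(32m^2)$. \hfill$\square$

\subsection*{Proofs for Corollaries \ref{cor:slope} and \ref{cor:cons}}

If $X(t)=X_0+tX_1$, then $\Sigma$ is of class $\cF_4$, so $\eta=0$ and $D=O(1)$. Choose $\delta$ of order $n^{-a/(a+1)}$, $v$ of order $\kappa m$, and $K$ of order $\delta^{-1/a}$ as in (\ref{eq:K}). For large $n$ these can be taken in the grid of Step 4. Corollary \ref{cor:oracle} and (\ref{eq:val}) give the upper bound in Corollary \ref{cor:slope}. For the lower bound, repeat the preceding proof with $\delta=n^{-a/(a+1)}$, $L=1$ and $\psi_1\equiv1$. Then $X$ is constant in time, and (\ref{eq:bump}) holds with $\bar g=1$ for any schedule.

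For Corollary \ref{cor:cons}, Theorem \ref{thm:upper} gives
\[
\cR^*\le\E\,\cR(\widetilde B)\le\inf_{B\in\cB_{\log n}}\cR(B)+O(n^{-\gamma}\log^3n)\longrightarrow\cR^* .
\]
In a Gaussian model, condition $X(T_m)$ on $\bT$ and on the first $k$ coordinates of each past curve in a fixed basis. The conditional mean is a linear predictor $B_k(\bT)\bY_-$ of finite rank. Setting it to zero where $\|B_k(\bT)\|_\HS>M$ and letting $M\to\infty$ shows that $\cR^*\le\cR(B_k)$. By martingale convergence, $\cR(B_k)$ tends to the smallest risk of any predictor. \hfill$\square$

\subsection*{Proof for Proposition \ref{prop:comp}}

Fix $d\ge1$. Take real symmetric $p\times p$ matrices $\Theta_1,\dots,\Theta_{2d}$ that anticommute and have square $I$. The standard construction has $p=2^{2d}$. In it, $\Theta_k$ is the Kronecker product of $k-1$ copies of $\mathrm{diag}(1,-1)$, one copy of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and $2d-k$ identity matrices of order two. Put
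\[
O(t)=d^{-1/2}\sum_{l=1}^d\{\cos(lt)\Theta_{2l-1}+\sin(lt)\Theta_{2l}\},\qquad \varrho_d(x)=d^{-1}\sum_{l=1}^d\cos(lx).
\]
Then $O(t)O(u)+O(u)O(t)=2\varrho_d(t-u)I$, and in particular $O(t)^2=I$.

Identify $\mathbb R^p$ with a subspace of $H$. Let $\Lambda$ be positive definite on it with trace one. Put $X(t)=\Lambda^{1/2}O(t)\zeta$ with $\zeta\sim N(0,I_p)$, and $\Gamma=0$. Then
\[
X(T_m)=\Lambda^{1/2}O(T_m)O(T_1)\Lambda^{-1/2}Y_1 ,
\]
so $\cR^*=0$. On the other hand, for every $\phi\in H$ the score $\langle X(t),\phi\rangle$ is a Gaussian process with covariance $\langle\phi,\Lambda\phi\rangle\varrho_d(t-u)$. Consider a Gaussian vector with covariance $\{\varrho_d(t_j-t_{j'})\}_{j,j'}$, and let $\pi_d(\bt)$ be the conditional variance of its last coordinate given the others. Any componentwise predictor has risk at least
\[
\sum_k\langle\phi_k,\Lambda\phi_k\rangle\,\E\pi_d(\bT)=\E\pi_d(\bT).
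\]
For $0<|x|\le1$ we have $\varrho_d(x)\to0$ as $d\to\infty$. The times are distinct, so $\pi_d(\bT)\to1$ almost surely. By bounded convergence, $\E\pi_d(\bT)\ge1-\varepsilon$ for large $d$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Anderson(1973)]{anderson}
Anderson, T.~W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. {\em Annals of Statistics}, 1:135--141.

\bibitem[Aue et~al.(2015)]{aue}
Aue, A., Dubart Norinho, D., and H\"ormann, S. (2015). On the prediction of stationary functional time series. {\em Journal of the American Statistical Association}, 110:378--392.

\bibitem[Azoury and Warmuth(2001)]{aw}
Azoury, K.~S. and Warmuth, M.~K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. {\em Machine Learning}, 43:211--246.

\bibitem[Cai and Yuan(2010)]{cy10}
Cai, T.~T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.

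\bibitem[Cai and Yuan(2012)]{cy12}
Cai, T.~T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. {\em Journal of the American Statistical Association}, 107:1201--1216.

\bibitem[Caponnetto and De~Vito(2007)]{cdv}
Caponnetto, A. and De~Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. {\em Foundations of Computational Mathematics}, 7:331--368.

\bibitem[Chen et~al.(2017)]{cdm}
Chen, K., Delicado, P., and M\"uller, H.-G. (2017). Modelling function-valued stochastic processes, with applications to fertility dynamics. {\em Journal of the Royal Statistical Society, Series B}, 79:177--196.

\bibitem[Chen and M\"uller(2012)]{cm}
Chen, K. and M\"uller, H.-G. (2012). Modeling repeated functional observations. {\em Journal of the American Statistical Association}, 107:1599--1609.

\bibitem[Cohen et~al.(2015)]{cohen}
Cohen, M.~B., Lee, Y.~T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. In {\em Innovations in Theoretical Computer Science}.

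\bibitem[DeVore and Lorentz(1993)]{dl}
DeVore, R.~A. and Lorentz, G.~G. (1993). {\em Constructive Approximation}. Springer.

\bibitem[Forster and Warmuth(2002)]{fw}
Forster, J. and Warmuth, M.~K. (2002). Relative expected instantaneous loss bounds. {\em Journal of Computer and System Sciences}, 64:76--102.

\bibitem[Gajardo et~al.(2021)]{gdm}
Gajardo, \'A., Dai, X., and M\"uller, H.-G. (2021). Predictive distributions and the transition from sparse to dense functional data. arXiv:2109.02236.

\bibitem[Greven et~al.(2010)]{greven}
Greven, S., Crainiceanu, C., Caffo, B., and Reich, D. (2010). Longitudinal functional principal component analysis. {\em Electronic Journal of Statistics}, 4:1022--1054.

\bibitem[Kamath et~al.(2019)]{kamath}
Kamath, G., Li, J., Singhal, V., and Ullman, J. (2019). Privately learning high-dimensional distributions. In {\em Conference on Learning Theory}.

\bibitem[Lynch and Chen(2018)]{lynch}
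Lynch, B. and Chen, K. (2018). A test of weak separability for multi-way functional data, with application to brain connectivity studies. {\em Biometrika}, 105:815--831.

\bibitem[Park and Staicu(2015)]{ps}
Park, S.~Y. and Staicu, A.-M. (2015). Longitudinal functional data analysis. {\em Stat}, 4:212--226. arXiv:1506.08796.

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A.~B. (2009). {\em Introduction to Nonparametric Estimation}. Springer.

\bibitem[Vovk(2001)]{vovk}
Vovk, V. (2001). Competitive on-line statistics. {\em International Statistical Review}, 69:213--248.

\bibitem[Xiao et~al.(2018)]{xiao}
Xiao, L., Li, C., Checkley, W., and Crainiceanu, C. (2018). Fast covariance estimation for sparse functional data. {\em Statistics and Computing}, 28:511--522.

\bibitem[Yan and Yao(2026a)]{yy26a}
Yan, S. and Yao, F. (2026a). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

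\bibitem[Yan and Yao(2026b)]{yy26b}
Yan, S. and Yao, F. (2026b). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

\bibitem[Yao et~al.(2005)]{ymw}
Yao, F., M\"uller, H.-G., and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. {\em Journal of the American Statistical Association}, 100:577--590.

\bibitem[Zapata et~al.(2022)]{zapata}
Zapata, J., Oh, S.-Y., and Petersen, A. (2022). Partial separability and functional graphical models for multivariate Gaussian processes. {\em Biometrika}, 109:665--681.

\end{thebibliography}

\end{document}
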